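# Bruhat normal form over the integers in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two integer matrices $A$ and $A'$ are triangularly equivalent if $A'=LAU$, where $L$ is lower triangular, $U$ is upper triangular, and both are invertible over $\mathbb Z$. We give a deterministic polynomial-time algorithm that computes a normal form for this equivalence, together with $L$ and $U$. The method also gives normal forms for integer chain complexes with ordered bases, and for the integral persistent homology, torsion included, of filtrations that add one cell at a time. Isomorphism of finitely generated persistence modules over $\mathbb Z$ is decided in polynomial time whenever no rational bar is repeated. In contrast, if $L$ and $U$ may have diagonal blocks of order 2, then finding them is at least as hard as factoring integers, under randomized reductions, already for $6\times6$ matrices.

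## 1 Introduction

Over a field, every matrix has a decomposition $LAU=E$, where $L$ and $U$ are invertible lower and upper triangular matrices and $E$ is a truncated permutation matrix. This is a form of the generalized Bruhat decomposition. Malaschonok [1] computed it at the cost of matrix multiplication. Dumas, Pernet and Sultan [2] identified $E$ with the rank profile matrix, which is a complete invariant of triangular equivalence.

Over $\mathbb Z$ the natural transformations are unimodular. Arbitrary unimodular transformations on one side or on both sides lead to the Hermite and Smith forms, which Kannan and Bachem [3] computed in polynomial time. Triangular transformations are harder to understand. The fraction-free factorization over domains [4] has triangular factors that need not be unimodular. Over local rings, permutations no longer classify the double cosets [5].

The same problem occurs in topology. Barannikov [6] classified complexes with ordered bases over a field, and his normal form is the persistence barcode. Pushkar and Temkin [7] refined it by the values of the pivots. For integer coefficients, there are algorithms that test whether the barcode depends on the field [8], find an interval decomposition of a pointwise free module when one exists [9], and compute the exceptional primes and the pairings modulo them [10]. The barcodes over all fields, even together with the pivots, do not determine the integral class (Example 1).

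Equivalence problems of this kind are decidable by the work of Grunewald and Segal [11]; see Boyle and Steinberg [12]. Bley, Hofmann and Johnston [13] reduce isomorphism of lattices over a wide class of orders to number-theoretic problems that include factoring and discrete logarithms. These results give neither a polynomial time bound nor a normal form of polynomial size. The classical route to a normal form is Belitskii's reduction of one entry after another (see [14]). Its integer version can produce exponentially long entries (Example 2).

We construct a normal form for triangular equivalence of arbitrary integer matrices, and more generally of complexes. It is computed deterministically in polynomial time, without factoring (Theorem 1). No explicit list of classes should be expected, because the problem contains the conjugacy problem for unitriangular matrices over $\mathbb F_2$ (Section 5), which is wild [15].

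We then obtain a normal form for persistence modules over $\mathbb Z$ in which the cokernel of each step is $0$ or $\mathbb Z$ (Theorem 2). This is a complete invariant of the integral persistent homology of a filtration that adds one cell at a time. For modules with arbitrary torsion and no repeated rational bar, we give a polynomial isomorphism test (Theorem 3). Theorem 4 shows that the algorithms for finding transformations do not extend to multiplicity two unless factoring is easy.

The method is to bring the matrix to its rational normal form and to reduce the lattice that records the integral structure. A common denominator, chosen so that it depends only on the class, turns this into a problem about a finite orbit. We search that orbit along a chain of stabilizers, an idea due to Belitskii and, for permutation groups, to Babai and Luks [16]. Related problems about signs in commutative orders were solved by Lenstra and Silverberg [17].

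## 2 Preliminaries

Numbers are written in binary, and time is measured in bit operations.

A *lattice* is a finitely generated subgroup of $\mathbb Q^n$. Call the last nonzero entry of a column its pivot. Every lattice has a unique *Hermite basis*: the positions of the pivots increase from left to right, the pivots are positive, and the entries to the right of a pivot $h$ lie in $[0,h)$.

By [3], one can compute Hermite bases, solve linear equations and congruences over $\mathbb Z$, and compute kernels and cokernels of maps between finitely generated abelian groups in polynomial time. We call all of this *linear algebra*.

Let $\mathcal T_n$ be the ring of upper triangular integer matrices of order $n$. Given $n=n_0+\dots+n_k$, we put

- $\mathcal T=\mathcal T_{n_0}\oplus\dots\oplus\mathcal T_{n_k}$, a ring of block diagonal matrices;
- $\Gamma=\mathcal T^\times$;
- $G$ for the group of matrices in $\mathcal T\otimes\mathbb Q$ whose diagonal entries are $\pm1$.

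The diagonal part of $x$ is denoted by $\operatorname{diag}x$. A matrix is *monomial* if every row and every column contains at most one nonzero entry.

**Definition 1.** A *complex* is a sequence of matrices $A_i\in\mathbb Z^{n_{i-1}\times n_i}$, $1\le i\le k$, with $A_iA_{i+1}=0$. An element $g=(g_0,\dots,g_k)\in G$ transforms it by
$$A_i\mapsto g_{i-1}A_i\,g_i^{-1}.$$
Two complexes are *equivalent* if an element of $\Gamma$ transforms one into the other.

Reversing the order of the rows turns triangular equivalence of matrices into the case $k=1$.

**Definition 2.** A *normal form* assigns to each object an equivalent object, in such a way that equivalent objects receive the same one.

**Proposition 1.** *Let $\mathcal O\subseteq\mathcal T_n$ be a subring with identity, given by a basis. Let $\mathcal J$ be the set of its elements with zero diagonal.*

*(a) An element $x\in\mathcal O$ is a unit if and only if its diagonal entries are $\pm1$. For such an $x$ and any lattice $\Lambda$, the inclusion $x\Lambda\subseteq\Lambda$ implies $x\Lambda=\Lambda$.*

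*(b) Generators of the group $1+\mathcal J$ can be computed in polynomial time.*

*Proof.* (a) The condition is clearly necessary. If it holds, then $x^{-1}\in\mathbb Z[x]$ by the Cayley–Hamilton theorem, and both claims follow.

(b) List the positions $(i,j)$ with $i<j$ as
$$p_1,p_2,\dots\quad\text{by increasing } j-i,\text{ then by increasing } i. \tag{1}$$
Compute a basis $x_1,\dots,x_r$ of $\mathcal J$ in echelon form for this order. For $0\ne x\in\mathcal J$, some $x_l$ has the same first nonzero position as $x$, and the entry of $x$ there is $c$ times that of $x_l$ with $c\in\mathbb Z$. A product of strictly upper triangular matrices begins on a later superdiagonal than its factors. Hence $(1+x)(1+x_l)^{-c}-1$ is an element of $\mathcal J$ that is zero or has a later first position. By induction, the elements $1+x_l$ generate $1+\mathcal J$. ∎

The next proposition is the known rational classification [6, 7], in the form we need.

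**Proposition 2.** *Every complex is transformed by some $g\in G$ into a sequence $E=(E_i)$ of nonnegative monomial matrices. The sequence $E$ is unique, and $E$ and $g$ are computable in polynomial time. If $s\in G$ fixes $E$, then so does $\operatorname{diag}s$.*

*Proof.* Suppose that $xF=F'y$, with $F,F'$ monomial and $x,y$ invertible upper triangular. Corresponding lower left submatrices of $F$ and $F'$ have equal ranks, so $F$ and $F'$ have the same support. At a position $(a,b)$ of this support,
$$x_{aa}F_{ab}=F'_{ab}\,y_{bb}. \tag{2}$$
This proves uniqueness and the last assertion.

Eliminate in each $A_i$ separately, from left to right, using the pivot of the current column to clear its row to the right. All intermediate entries are ratios of minors, so this takes polynomial time. The resulting pivots lie in distinct rows. The result can therefore be written as $xF_i$, with $x$ upper unitriangular and $F_i$ monomial.

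Barannikov's theorem [6] says that, over a field, upper triangular changes of basis make all differentials of a complex monomial simultaneously. After scaling, we may take these changes to be unitriangular. By (2), the resulting matrices are the $F_i$. Thus the rational linear system $g_{i-1}A_i=F_ig_i$ has a unitriangular solution, which we compute. Since $F_iF_{i+1}=0$, each basis vector is involved in at most one nonzero entry. Changing signs makes all these entries positive. ∎

**Example 1.** The matrices
$$\begin{pmatrix}0&5\\5&1\end{pmatrix},\qquad\begin{pmatrix}0&5\\5&2\end{pmatrix}$$
have the same rational pivots and are triangularly equivalent over the $p$-adic integers for every $p$. They are not equivalent over $\mathbb Z$, because the lower right entry is invariant modulo 5 up to sign.

**Example 2.** Order the integers as $0,1,-1,2,-2,\dots$, and compare matrices lexicographically, row by row. The least matrix of a class is a normal form, but it can be exponentially long.

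Let $Y$ be the $n\times n$ matrix with ones in its first row and column, with diagonal $1,2,3,7,43,\dots$, and with zeros elsewhere. After the first term, the diagonal is Sylvester's sequence, given by $s\mapsto s^2-s+1$. All leading principal minors of $Y$ equal 1. Put $P=\operatorname{diag}(3^{n-1},\dots,3,1)$ and $A=PYP$. The last entry of $A$ has $2^{\Omega(n)}$ digits.

The matrix $A$ is least in its class. Indeed, let $A'=LAU$, where $L$ and $U$ have diagonals $(\varepsilon_j)$ and $(\delta_j)$. Then
$$a'_{1j}\equiv\varepsilon_1\delta_j\,a_{1j},\qquad a'_{j1}\equiv\varepsilon_j\delta_1\,a_{1j}\pmod{3a_{1j}}.$$
So every entry of $A$, other than $a_{jj}$ with $j\ge2$, has the least possible value. If $A'$ agrees with $A$ before such a position $(j,j)$, the congruences force $\varepsilon_i\delta_i=1$ for all $i\le j$. The leading minors of order $j$ then agree, and hence $a'_{jj}=a_{jj}$.

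On the other hand, $A=KP^2K^T$ with $K$ rational and lower unitriangular. Choose an integer lower unitriangular $L$ such that $LK$ has entries in $[0,1]$. The entries of the equivalent matrix $LAL^T$ have only $O(n)$ digits.

## 3 Algorithm of reduction to the normal form

**Theorem 1.** *There is a deterministic polynomial-time algorithm that computes a normal form of any complex, together with a transformation in $\Gamma$. In particular, for any integer matrix $A$ it computes unimodular lower and upper triangular matrices $L$ and $U$ such that $LAU$ depends only on the triangular equivalence class of $A$.*

The proof has two parts. We first find a distinguished lattice in a finite orbit, and then reduce our problem to that one. Lattices of full rank are compared lexicographically by the entries of their Hermite bases, in the order (1).

**Proposition 3.** *Suppose we are given a subring $\mathcal O\subseteq\mathcal T_n$ with identity, generators of the sign group $\Sigma=\operatorname{diag}(\mathcal O^\times)$, and a lattice $\Lambda\subseteq\mathbb Z^n$ of full rank. Then the least lattice in the orbit $\mathcal O^\times\Lambda$ can be computed in polynomial time. So can the diagonal of a unit that takes $\Lambda$ to it.*

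*Proof.* Let $d=[\mathbb Z^n:\Lambda]$, and let $H$ be the Hermite basis of $\Lambda$. For $i\le j$, let $x[i,j]$ be the principal submatrix of $x$ on the indices $i,\dots,j$, and put
$$\Lambda[i,j]=\{(v_i,\dots,v_j):\ v\in\Lambda,\ v_{j+1}=\dots=v_n=0\}.$$
This lattice has Hermite basis $H[i,j]$. For a unit $s$ we have $(s\Lambda)[i,j]=s[i,j]\,\Lambda[i,j]$. In particular, the diagonal of $H$ is constant on the orbit, and all Hermite bases in the orbit have entries at most $d$.

We change $\Lambda$ within its orbit, one stage for each position $p_t$. For the current $\Lambda$, define the ring
$$\mathcal O_t=\{x\in\mathcal O:\ x[p_l]\,\Lambda[p_l]\subseteq\Lambda[p_l]\ \text{ for } l\le t\}. \tag{3}$$
Every off-diagonal position of the triangle $H[i,j]$, other than its corner, precedes $(i,j)$ in the order (1). By Proposition 1(a), the units of $\mathcal O_t$ are therefore exactly the units of $\mathcal O$ that preserve the first $t$ entries of $H$.

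After stage $t$, these $t$ entries will be lexicographically least in the orbit, and we shall know a basis of $\Sigma_t=\operatorname{diag}(\mathcal O_t^\times)$ over $\mathbb F_2$. Initially $\Sigma_0=\Sigma$. Consider stage $t$, with $p_t=(i,j)$ and $h=h_{ii}$.

1. *The action on the next entry.* Let $H(c)$ be $H[i,j]$ with its upper right entry replaced by $c$. As $c$ runs over $\mathbb Z/h$, the matrices $H(c)$ span, without repetition, all lattices whose sections $[i,j-1]$ and $[i+1,j]$ agree with those of $\Lambda$. Each $s\in\mathcal O_{t-1}^\times$ preserves these two sections, so it permutes the family.

   Write $s[i,j]\,H(0)\,u=H(\beta(s))$, with $u$ unimodular and upper triangular. Then $u$ and $s[i,j]$ have the same diagonal. If $W$ is the matrix unit in the upper right corner, then $s[i,j]\,Wu=s_{ii}s_{jj}W$. Since $H(c)=H(0)+cW$, the action is
$$c\mapsto s_{ii}s_{jj}\,c+\beta(s)\pmod h. \tag{4}$$
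   One Hermite reduction computes $\beta(s)$.

2. *The unitriangular units.* Compute $\mathcal O_{t-1}$ from (3). By Proposition 1(b), find generators $u_1,\dots,u_r$ of its group of unitriangular elements. This group acts in (4) by all translations by multiples of
$$\rho=\gcd(h,\beta(u_1),\dots,\beta(u_r)).$$

3. *The signs.* The unitriangular units form the kernel of $\operatorname{diag}$. Hence (4) induces an action of $\Sigma_{t-1}$ on $\mathbb Z/\rho$. To evaluate a sign matrix in this action, we find an element of $\mathcal O_{t-1}$ with that diagonal by linear algebra.

   The subgroup on which $s_{ii}s_{jj}=1$ has index at most 2 and acts by translations of order at most 2. A cyclic group has at most two such translations. Thus *every orbit of $\Sigma_{t-1}$ has at most four points*. We list the orbit of $h_{ij}$ and choose $\sigma\in\Sigma_{t-1}$ giving its least residue $c^*\in[0,\rho)$.

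4. *The update.* The orbit of $h_{ij}$ under $\mathcal O_{t-1}^\times$ is the full preimage in $\mathbb Z/h$ of the orbit just listed. Its least element is therefore $c^*$. Apply to $\Lambda$ a lift of $\sigma$, and then a product of powers of the $u_l$ that brings the entry to $c^*$. The exponents come from the extended Euclidean algorithm. The powers may be computed modulo $d$, because all lattices in the orbit contain $d\mathbb Z^n$.

   A unit fixes $c^*$ modulo $\rho$ if and only if it can be corrected by a unitriangular unit so as to fix $c^*$ modulo $h$. Hence $\Sigma_t$ is the stabilizer of $c^*\bmod\rho$ in $\Sigma_{t-1}$. It has index at most 4, and Schreier's lemma followed by elimination modulo 2 gives its basis.

There are $n(n-1)/2$ stages. Each starts from the original basis of $\mathcal O$, a matrix with entries at most $d$, and at most $n$ sign matrices. Lengths therefore do not accumulate from stage to stage, and the total time is polynomial. The required diagonal is the product of the chosen matrices $\sigma$. ∎

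Call a family $\mathcal V=(V_1,\dots,V_r)$ of subspaces of $\mathbb Q^n$ *split* if $\operatorname{diag}s$ fixes $\mathcal V$ whenever $s\in G$ does. Here fixing a family means fixing each of its members.

**Proposition 4.** *Suppose we are given a family $\mathcal L=(\Lambda_1,\dots,\Lambda_r)$ of sublattices of $\mathbb Z^n$, a split family $\mathcal V$, and $g^0\in G$ with $g^0(\mathbb Q\Lambda_i)=V_i$ for all $i$. Then one can compute in polynomial time an element $\gamma\in\Gamma$ such that $\gamma\mathcal L$ depends only on $\mathcal V$ and on the orbit $\Gamma\mathcal L$.*

*Proof.* Put $\Lambda_0=\mathbb Z^n$ and $V_0=\mathbb Q^n$.

1. *An invariant denominator.* Let $N$ be the least positive integer for which some $g\in G$ satisfies
$$g(\mathbb Q\Lambda_i)=V_i\ \text{ for all } i,\qquad Ng\in\mathcal T. \tag{5}$$
   If $g$ satisfies (5) for $\mathcal L$ and $\gamma\in\Gamma$, then $g\gamma^{-1}$ satisfies it for $\gamma\mathcal L$. So $N$ is constant on the orbit.

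   Since $\mathcal V$ is split, we may multiply $g$ on the left by $\operatorname{diag}(g^0g^{-1})$ and assume that $\operatorname{diag}g=\operatorname{diag}g^0$. The pairs $(X,m)\in\mathcal T\times\mathbb Z$ with $X\Lambda_i\subseteq V_i$ and $\operatorname{diag}X=m\operatorname{diag}g^0$ form a lattice. Linear algebra gives the least positive $m$, which is $N$, and a matrix $g=X/N$.

2. *An invariant orbit.* Put
$$\mathcal T^{(N)}=\{x\in\mathcal T\otimes\mathbb Q:\ N^{j-i}x_{ij}\in\mathbb Z\},\qquad \mathcal O=\{x\in\mathcal T^{(N)}:\ xV_i\subseteq V_i\ \text{ for all } i\}.$$
   The ring $\mathcal T^{(N)}$ is conjugate to $\mathcal T$ by a diagonal matrix, and its unit group contains $\Gamma$ and $g$. The ring $\mathcal O$ depends only on $N$ and $\mathcal V$.

   Suppose that $g'$ satisfies (5) for $\gamma\mathcal L$. Then $g'\gamma g^{-1}$ is a unit of $\mathcal O$, and it takes $g\Lambda_i$ to $g'\gamma\Lambda_i$ for $0\le i\le r$. Hence the $\mathcal O^\times$-orbit of
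$$K=g\Lambda_0\oplus g\Lambda_1\oplus\dots\oplus g\Lambda_r$$
   depends only on $\mathcal V$ and $\Gamma\mathcal L$.

3. *The least point of the orbit.* The lattice $\Omega=\bigoplus_aN^{a-n}\mathbb Ze_a$ contains $\mathbb Z^n$ and is preserved by $\mathcal T^{(N)}$. Therefore $K$ is a sublattice of full rank in $\bigoplus_{i=0}^r(\Omega\cap V_i)$.

   Give each summand its Hermite basis. In these bases $\mathcal O$ acts faithfully by upper triangular integer matrices. The diagonal entry of $x$ at a basis vector with pivot position $a$ is $x_{aa}$.

   Since $\mathcal V$ is split, $\operatorname{diag}(\mathcal O^\times)$ consists of all sign matrices that fix $\mathcal V$. To find them, compute the algebra of rational diagonal matrices that map each $V_i$ into itself. Like every subalgebra of $\mathbb Q^n$ with identity, it consists of the vectors that are constant on the classes of a partition. We may choose one sign freely for each class.

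   Proposition 3 now gives the least lattice $sK=K_0^*\oplus\dots\oplus K_r^*$ of the orbit, together with $\operatorname{diag}s$.

4. *Return to $\mathbb Z^n$.* Let $H$ be the Hermite basis of $K_0^*=sg\mathbb Z^n$ in the standard coordinates. It is obtained from $sg\in G$ by triangular integer column operations within the blocks. Thus $\gamma=H^{-1}sg$ lies in $\Gamma$. The lattices
$$\gamma\Lambda_i=H^{-1}K_i^*$$
   are computable, and they depend only on $\mathcal V$ and $\Gamma\mathcal L$.

   To find a transformation, solve the integer linear system
$$X\in\mathcal T,\qquad\operatorname{diag}X=\operatorname{diag}(sg),\qquad X\Lambda_i\subseteq H^{-1}K_i^*.$$
   It has the solution $\gamma$. For any solution $X$, the unit $\gamma^{-1}X$ maps every $\Lambda_i$ into itself. By Proposition 1(a), $X\mathcal L=\gamma\mathcal L$. ∎

*Proof of Theorem 1.* Let $\Lambda_i\subseteq\mathbb Z^{n_{i-1}}\oplus\mathbb Z^{n_i}\subseteq\mathbb Z^n$ be the graph of $A_i$. The action of $\Gamma$ on these graphs is the action of Definition 1. Let $V_i$ be the graph of the matrix $E_i$ from Proposition 2. By that proposition, $\mathcal V$ is split and depends only on the class of the complex, and a suitable $g^0$ is computable. Proposition 4 completes the proof. ∎

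If the class contains a sequence of monomial matrices, then $N=1$ and the output is $E$. So the normal form agrees with the usual Bruhat form whenever the latter exists over $\mathbb Z$.

## 4 Algorithms for persistence modules

A *persistence module* $M$ is a sequence $0=M_0\to M_1\to\dots\to M_m$ of finitely generated abelian groups, given by presentations and matrices. A morphism is a sequence of homomorphisms that commute with the arrows.

**Theorem 2.** *Consider persistence modules in which every cokernel $\operatorname{coker}(M_{t-1}\to M_t)$ is $0$ or infinite cyclic. A normal form for isomorphism of such modules, and an isomorphism onto it, can be computed deterministically in polynomial time.*

The hypothesis holds for $M_t=H_j(X_t;\mathbb Z)$ if $X_0$ is empty and each $X_t$ is obtained from $X_{t-1}$ by attaching one cell. Indeed, the cokernel embeds in $H_j(X_t,X_{t-1})$, which is $0$ or $\mathbb Z$. The groups $M_t$ themselves may have torsion.

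*Proof.* Let $t_1<\dots<t_n$ be the indices with nonzero cokernel, and let $\nu(t)$ count those that are at most $t$. Choose $a_j\in M_{t_j}$ generating the cokernel. Sending $e_j$ to the image of $a_j$ defines surjections $\mathbb Z^{\nu(t)}\to M_t$. Their kernels form a chain $\Lambda_1\subseteq\dots\subseteq\Lambda_m$ in $\mathbb Z^n$, and $M_t\cong\mathbb Z^{\nu(t)}/\Lambda_t$.

Two such modules are isomorphic if and only if they have the same indices $t_j$ and their chains are equivalent under $\Gamma=\mathcal T_n^\times$. Sufficiency is clear. Conversely, let $f:M\to M'$ be an isomorphism, and take $\gamma e_j\in\mathbb Z^j$ to be a preimage of $f(a_j)$. Its $j$th coordinate is $\pm1$, because $f$ induces an isomorphism of the infinite cyclic cokernels. Thus $\gamma\in\Gamma$. Since $\gamma$ preserves each $\mathbb Z^{\nu(t)}$ and lifts $f$, we get $\gamma\Lambda_t=\Lambda'_t$.

Write bases of $\Lambda_1,\dots,\Lambda_m$ side by side and apply the elimination from Proposition 2. It yields an upper unitriangular $x$ such that each $V_t=x^{-1}(\mathbb Q\Lambda_t)$ is a coordinate subspace. Its coordinates are the pivot positions of the nonzero vectors of $\mathbb Q\Lambda_t$, so they are invariant under $\Gamma$. A family of coordinate subspaces is split. Apply Proposition 4 and output the groups $\mathbb Z^{\nu(t)}/\gamma\Lambda_t$, presented by Hermite bases. ∎

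Now let $M$ be arbitrary. Then $M\otimes\mathbb Q$ is a direct sum of interval modules. Their intervals are the *rational bars* of $M$, and $k_I$ denotes the multiplicity of a bar $I$. We use two published results.

- Given a finite ring and two finite modules over it, one can decide whether they are isomorphic, and find an isomorphism, deterministically in polynomial time [18].
- The radical of a finite-dimensional algebra over $\mathbb F_p$, and the simple factors of the quotient, can be computed in Las Vegas polynomial time [19].

**Theorem 3.** *Let $M$ and $M'$ be persistence modules.*

*(a) If no rational bar of $M$ is repeated, then one can decide whether $M\cong M'$, and find an isomorphism, deterministically in polynomial time.*

*(b) In general, a randomized polynomial-time algorithm with oracles for factoring and for discrete logarithms modulo prime powers finds an isomorphism, if one exists, with probability at least $1/2$.*

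Part (b) follows the approach of [13], which treats torsion-free modules. We include it for comparison with Theorem 4.

*Proof.* We describe the algorithms under the assumption that an isomorphism $f:M\to M'$ exists. If any step fails, or the final map is not an isomorphism, the answer is negative. Compute $R=\operatorname{End}M$ and $\mathcal H=\operatorname{Hom}(M,M')=fR$ by linear algebra. Choose an integer $e\ge2$ that annihilates the torsion of all $M_t$.

Put $V_t=M_t\otimes\mathbb Q$ and $V_{m+1}=0$. For a bar $I=[u,v]$, let
$$Z_I=\ker(V_u\to V_{v+1}),\qquad B_I=\ker(V_u\to V_v)+\bigl(Z_I\cap\operatorname{im}(V_{u-1}\to V_u)\bigr).$$
If $F_u$ is the image of $M_u$ in $V_u$, then $(F_u\cap Z_I)/(F_u\cap B_I)$ is free of rank $k_I$ and is functorial in $M$. Choosing bases, we obtain maps $\pi=(\pi_I)$ from $R$ and from $\mathcal H$ to $\mathcal P=\prod_I\mathbb Z^{k_I\times k_I}$, compatible with composition.

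Both images have finite index. To see this, note that every element of $\mathcal P\otimes\mathbb Q$ comes from an endomorphism of $M\otimes\mathbb Q$. A multiple of that endomorphism lifts to maps of the groups $M_t$ that commute with the arrows up to torsion. After a further multiplication by $e$, they commute exactly.

We claim that $X=fy\in\mathcal H$ is an isomorphism provided that
$$\pi(X)\in\mathcal P^\times\quad\text{and}\quad X\text{ generates the right $R$-module }\mathcal H/e\mathcal H. \tag{6}$$
The second condition makes $y$ a unit of the finite ring $R/eR$, so $y$ is bijective on torsion. A nonzero morphism between interval modules increases neither endpoint. Hence $y$ is block triangular on each $V_t$, with diagonal blocks conjugate to the matrices $\pi_I(y)$ for $I\ni t$. By the first condition, $y$ has determinant $\pm1$ on each free quotient. The claim follows.

(a) Here $\mathcal P=\mathbb Z^r$, and $\pi(\mathcal H)=\pi(f)\pi(R)$ with $\pi(f)$ a sign vector. Apply Proposition 3, for the ring of diagonal matrices, to both $\pi(\mathcal H)$ and $\pi(R)$. This gives a sign vector $\varepsilon$ with $\pi(\mathcal H)=\varepsilon\pi(R)$. Find $X_1\in\mathcal H$ with $\pi(X_1)=\varepsilon$. By [18], find $X_0\in\mathcal H$ that generates $\mathcal H/e\mathcal H\cong R/eR$, and write $X_1\equiv X_0a$ with $a\in R/eR$.

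Both $\varepsilon$ and $\pi(X_0)$ generate $\pi(\mathcal H)/e\pi(\mathcal H)$, which is free of rank one over $\pi(R)/e\pi(R)$. So $a$ becomes a unit in this ring. We correct $a$ to a unit of $R/eR$ as follows.

Let $\ell=1+\lceil\log_2|R/eR|\rceil$. The subring $\mathbb Z[a]$ is spanned by $1,a,\dots,a^\ell$, and its chain of ideals $(a^i)$ is constant from $i=\ell$ on. Solve $a^\ell=a^{2\ell}b$ with $b\in\mathbb Z[a]$, and put $z=1-a^\ell b$. Then $z$ is idempotent, $az$ is nilpotent, and $a(1-z)$ is invertible in $(1-z)\mathbb Z[a]$. Hence $a+z$ is a unit.

Since $a^\ell z=0$, the image of $z$ in $\pi(R)/e\pi(R)$ is zero. We can therefore lift $z$ to $\tilde z\in R$ with $\pi(\tilde z)=0$. Then $X=X_1+X_0\tilde z$ satisfies (6).

(b) Let $q=e\,[\mathcal P:\pi(\mathcal H)]$, and find a generator $X_0$ of $\mathcal H/q\mathcal H$ by [18]. Factor $q$ and compute the simple quotients of $R/qR$ by [19]. In each of them more than a quarter of the elements are units. Sampling a unit in each, and lifting uniformly, gives a uniform unit of $R/qR$. With probability at least $9/10$, a set of $O(1+\log|R/qR|)$ such samples generates the unit group, since each sample at least doubles a proper subgroup with probability at least $1/2$.

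The oracles turn the conditions
$$\det\pi_I(X_0y)\equiv\pm1\pmod q\quad\text{for all } I$$
into linear congruences for the signs and for the exponents of $y$ in these generators. A solution exists, because $f$ also generates $\mathcal H/q\mathcal H$. Let $X_1\in\mathcal H$ lift $X_0y$.

Euclidean elimination writes each $\pi_I(X_1)\bmod q$ as a product of a sign matrix and polynomially many elementary matrices. Lifting the factors gives $Y\in\mathcal P^\times$ with $Y-\pi(X_1)\in q\mathcal P\subseteq\pi(e\mathcal H)$. Solve $\pi(X_1+eX_2)=Y$ for $X_2\in\mathcal H$. Then $X_1+eX_2$ satisfies (6). ∎

## 5 Block triangular transformations

For an integer $N\ge2$ and $C\in\mathbb Z^{k\times k}$, put
$$A(C)=\begin{pmatrix}N^2\mathbf I&N\mathbf I&C\\0&N^2\mathbf I&N\mathbf I\\0&0&N^2\mathbf I\end{pmatrix}.$$
As in Definition 1, we use upper triangular transformations on both sides. Reversing the rows restores the form $LAU$.

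**Proposition 5.** *Let $\Delta$ be $\mathcal T_k^\times$ or $\mathrm{GL}_k(\mathbb Z)$. The equation $XA(C)=A(C')Y$ has a solution in integer block upper triangular matrices with diagonal blocks in $\Delta$ if and only if $xC\equiv C'x\pmod N$ for some $x\in\Delta$. For any solution, one may take $x=X_{11}$.*

*Proof.* The diagonal blocks of the equation give $X_{ii}=Y_{ii}$. The blocks $(1,2)$ and $(2,3)$ give $X_{11}\equiv X_{22}\equiv X_{33}\pmod N$. The block $(1,3)$ gives $X_{11}C\equiv C'X_{33}\pmod N$.

Conversely, take all diagonal blocks equal to $x$, put $X_{12}=Y_{12}=(C'x-xC)/N$, and let the other blocks be zero. ∎

For $N=2$ and $\Delta=\mathcal T_k^\times$, this embeds conjugacy under the unitriangular group over $\mathbb F_2$ in the problem solved by Theorem 1. For $\Delta=\mathrm{GL}_2(\mathbb Z)$, Rabin's square root argument [20] gives the following.

**Theorem 4.** *Factoring integers reduces in randomized polynomial time to each of these problems.*

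*(a) Given two $6\times6$ integer matrices that are equivalent under unimodular block triangular transformations with diagonal blocks of order 2, find such a transformation.*

*(b) Given two isomorphic persistence modules with $m=6$, all cokernels equal to $0$ or $\mathbb Z^2$, and all rational bars of multiplicity 2, find an isomorphism.*

*Proof.* (a) It suffices to split an odd integer $N>1$ that is not a prime power. Choose a uniform unit $r$ modulo $N$, and put
$$c=r^{-2}\bmod N,\qquad C=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad C'=cC.$$
The congruence $xC\equiv C'x$ says that $x_{21}\equiv0$ and $x_{11}\equiv cx_{22}$. It is satisfied by a lift of $\operatorname{diag}(r^{-1},r)$ to $\mathrm{SL}_2(\mathbb Z)$. Thus $A(C)$ and $A(C')$ are equivalent.

Any transformation between them yields an $x$ with $cx_{22}^2\equiv\det x=\pm1$. Hence $z=x_{22}/r$ satisfies $z^2\equiv\pm1$. Given $c$ and the answer $x$, the value $z^2$ is fixed and $r$ is uniform among the square roots of $c^{-1}$. So $z$ is uniform among the square roots of $z^2$.

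Among three independent trials, two have the same value of $z^2$. The quotient $w$ of their values of $z$ is a uniform square root of 1. With probability at least $1/2$ we have $w\not\equiv\pm1$, and then $\gcd(w-1,N)$ is a proper divisor of $N$.

(b) To $A=A(C)$ attach the module
$$\mathbb Z^2\to\mathbb Z^4\to\mathbb Z^6\to\mathbb Z^6/A\mathbb Z^2\to\mathbb Z^6/A\mathbb Z^4\to\mathbb Z^6/A\mathbb Z^6.$$
Its rational bars are $[1,3]$, $[2,4]$ and $[3,5]$, each taken twice. An isomorphism onto the module of $A'=A(C')$ is the same thing as a unimodular block upper triangular $X$ with $XA\mathbb Z^{2i}=A'\mathbb Z^{2i}$ for $i=1,2,3$. This condition says that $Y=A'^{-1}XA$ is also unimodular and block upper triangular. Part (a) now applies. ∎

## 6 Conclusion

Triangular equivalence over $\mathbb Z$ has a normal form that, like the Hermite and Smith forms, is computable in deterministic polynomial time. The same holds for complexes with ordered bases and for the integral persistent homology of filtrations that add one cell at a time. With blocks of order 2, finding a transformation is at least as hard as factoring.

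We have not optimized the degree of the polynomial. Whether the integer normal form can be computed at a cost close to that of the rational $LEU$ decomposition remains open.

## References

1. G. Malaschonok. Fast generalized Bruhat decomposition. CASC 2010, LNCS 6244, 194–202.
2. J.-G. Dumas, C. Pernet, Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. J. Symbolic Comput. 83 (2017).
3. R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput. 8 (1979).
4. G. Malaschonok. LDU factorization. arXiv:2011.04108.
5. U. Onn, A. Prasad, L. Vaserstein. A note on Bruhat decomposition of GL(n) over local principal ideal rings. Comm. Algebra 34 (2006).
6. S. Barannikov. The framed Morse complex and its invariants. Adv. Soviet Math. 21 (1994).
7. P. Pushkar, M. Temkin. Enhanced Bruhat decomposition and Morse theory. Int. Math. Res. Not. (2023).
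8. I. Obayashi, M. Yoshiwaki. Field choice problem in persistent homology. Discrete Comput. Geom. 70 (2023).
9. J. Luo, G. Henselman-Petrusek. Interval decomposition for persistence modules freely generated over principal ideal domains. arXiv:2310.07971.
10. T. K. Dey, R. Tinarrage. Computing integral persistence efficiently. arXiv:2611.35324.
11. F. Grunewald, D. Segal. Some general algorithms. I: Arithmetic groups. Ann. of Math. 112 (1980).
12. M. Boyle, B. Steinberg. Decidability of flow equivalence and isomorphism problems for graph C\*-algebras and quiver representations. Proc. Amer. Math. Soc. 148 (2020).
13. W. Bley, T. Hofmann, H. Johnston. Computation of lattice isomorphisms and the integral matrix similarity problem. Forum Math. Sigma 10 (2022).
14. V. V. Sergeichuk. Canonical matrices for linear matrix problems. Linear Algebra Appl. 317 (2000).
15. P. M. Gudivok, Yu. V. Kapitonova, S. S. Polyak, V. P. Rud'ko, A. I. Tsitkin. Classes of conjugate elements of the unitriangular group. Kibernetika (1990), no. 1.
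16. L. Babai, E. M. Luks. Canonical labeling of graphs. STOC 1983.
17. H. W. Lenstra, A. Silverberg. Roots of unity in orders. Found. Comput. Math. 17 (2017); Testing isomorphism of lattices over CM-orders. SIAM J. Comput. 48 (2019).
18. I. Ciocănea-Teodorescu. The module isomorphism problem for finite rings and related results. arXiv:1512.08365.
19. L. Rónyai. Computing the structure of finite algebras. J. Symbolic Comput. 9 (1990).
20. M. O. Rabin. Digitalized signatures and public-key functions as intractable as factorization. MIT/LCS/TR-212, 1979.
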